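# Halfspace Depth, Spatial Signs and a Characterization of Elliptical Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Depth-weighted sign methods are justified by a property of elliptical distributions: after standardization, the spatial sign is uniform and independent of the depth. We prove the converse for halfspace depth in every dimension $p\ge2$, among distributions that have a density and give positive probability to every halfspace. No symmetry, smoothness, moment or tail regularity is assumed. Consequently, if such a distribution is not elliptical, then for some power of the depth weight and almost every linear change of coordinates, the weighted spatial median or the eigenvectors of the depth covariance matrix fail to be Fisher consistent. Examples show that neither the halfspace condition nor the uniformity of the sign can be dropped.

**Keywords:** Multivariate sign, Halfspace depth, Elliptical distribution, Principal component analysis, Liouville theorem

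## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$. The *sign* of a point $x\neq\mu$ about a center $\mu$, and the *halfspace depth* of $x$ [4], are

$$S(x;\mu)=\frac{x-\mu}{|x-\mu|},\qquad D(x)=\inf\{\mathbb P(X\in H): H\text{ is a closed halfspace containing }x\}.$$

The sign records the direction of an observation, and the depth records how central it is. Majumdar and Chatterjee [10] combine the two by multiplying the sign by a *peripherality*, which decreases with depth. For halfspace depth and a distribution with a density, a natural version of their transformation is

$$\kappa(X)=W\,S(X;\mu),\qquad W=\tfrac12-D(X).$$

The equation $\mathbb E\kappa(X)=0$ defines a weighted spatial median. The matrix $\mathbb E\kappa(X)\kappa(X)^T$ is the depth covariance matrix (DCM), whose eigenvectors serve as robust principal components.

These procedures find the right targets when $X$ is elliptical with center $\mu$ and shape $\Sigma$, that is, when $\Sigma^{-1/2}(X-\mu)$ is spherically symmetric. The reason is the following property:

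**(I)** The standardized sign $U=S(\Sigma^{-1/2}(X-\mu);0)$ is uniform on the sphere and independent of $D(X)$.

Depth is a nonparametric notion, so one may hope that (I) holds well beyond the elliptical family. Unweighted signs encourage this hope. They need only elliptical *directions* [14], with the radius depending on the direction in an arbitrary way, and depth contours adapt to such dependence.

We show that, for $p\geq 2$, a distribution with a density that charges every halfspace satisfies (I) only if it is elliptical. From this we obtain a converse to the consistency results of [10]. Those results, like the earlier ones for signs [11] and radially weighted signs [15], give sufficient conditions.

The closest characterizations known to us begin with information about the depth contours. Smooth contours determine the distribution [8], although the depth function in general does not [12]. A convex body that is homothetic to a sequence of its floating bodies converging to it is an ellipsoid [17]; see [13] for the connection with depth. Property (I) prescribes neither the shape of any contour nor the distribution of $D(X)$.

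Our proof passes to the polar bodies of the depth regions. Under (I), they expand from a point according to a nonlocal law, which resembles an inverse curvature flow with memory. For local expanding flows, Risa and Sinestrari [16] proved that solutions emerging from a point are spheres, using the reflection method of Chow and Gulliver [3]. Here the memory is governed by an arbitrary measure, and we argue differently. We first bound the eccentricity of all depth regions by a constant depending only on $p$. We then use a two-point maximum principle for $p\ge3$ and a three-point one for $p=2$, in the spirit of [7] and [9] respectively.

Section 2 states the characterization and examines its conditions. Section 3 treats location and principal components, and Section 4 contains the proofs.

Throughout, $\sigma$ is the uniform probability measure on the unit sphere, and $B(z,r)$ is a closed ball. The support function of a compact set $E$ is $h_E(u)=\max_{z\in E}\langle u,z\rangle$.

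## 2 A characterization of elliptical symmetry

### 2.1 Formulation

We use two conditions:

**(A1)** $X$ has a Lebesgue density.

**(A2)** Every halfspace has positive probability.

Condition (A2) says that the convex hull of the support is $\mathbb R^p$. The density may be discontinuous or vanish on large sets, and its tails may decay at unrelated rates in different directions.

**Theorem 2.1.** *Let $p\ge2$ and assume (A1) and (A2). Let $\mu\in\mathbb R^p$ and let $\Sigma$ be positive definite. Then (I) holds if and only if $X$ is elliptical with center $\mu$ and shape $\Sigma$.*

The statement is false for $p=1$, where every continuous distribution satisfies (I) about its median.

**Corollary 2.2.** *Let $p\ge2$ and assume (A1) and (A2). Then $\kappa(X)$ is spherically symmetric about the origin if and only if $X$ is spherically symmetric about $\mu$.*

Thus, in this class, the transformation never creates spherical symmetry. This separates it from ranks based on measure transportation [2], which are spherically symmetric by construction.

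### 2.2 The role of the conditions

Independence alone places no restriction on a symmetric sign density.

**Proposition 2.3.** *Let $p\ge2$. For every even probability density on the sphere, there is a centrally symmetric $X$ satisfying (A1) and (A2) such that $S(X;0)$ has this density and is independent of $D(X)$. There are also non-elliptical distributions satisfying (A1) and (A2), with independent sign and depth, that have finite moments up to any prescribed order.*

Without (A2), projective maps give counterexamples.

**Proposition 2.4.** *Let $Z$ be uniform on the open unit ball and let $0<|a|\le1$. Then $X=Z/(1+\langle a,Z\rangle)$ satisfies (A1), and satisfies (I) with $\mu=0$ and $\Sigma=I_p$, but is not elliptical.*

When $|a|=1$, the support is a solid paraboloid. So (A2) cannot be replaced by unboundedness of the support.

### 2.3 Other depth functions

Mahalanobis depth and projection depth are also used in [10]. For the Mahalanobis depth built from $(\mu,\Sigma)$, property (I) restates the definition of ellipticity. Projection depth about $\mu$ is $1/(1+O(x))$, where

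$$O(x)=\sup_{|v|=1}\frac{|\langle x-\mu,v\rangle|}{m(v)}$$

and $m(v)$ is the smallest median of $|\langle X-\mu,v\rangle|$. Its contours are homothetic, which makes the converse much easier.

**Proposition 2.5.** *Let $p\ge2$ and assume (A1). If $U$ is uniform and independent of $O(X)$, then $X$ is elliptical with center $\mu$ and shape $\Sigma$.*

## 3 Robust location and principal component analysis

Fix a target center $\mu$ and a positive definite target shape $\Sigma$, for instance the mean and covariance matrix when these exist. If the data are recorded as $AX$, with $A$ nonsingular, the targets become $A\mu$ and $A\Sigma A^T$. The weight $W$ is unchanged.

With weight $W^j$, the weighted spatial median is Fisher consistent when

$$\mathbb E\big[W^jS(AX;A\mu)\big]=0. \tag{1}$$

For the eigenvectors of the DCM to be Fisher consistent, it is necessary that

$$\mathbb E\big[W^{2j}S(AX;A\mu)S(AX;A\mu)^T\big]\ \text{ commutes with }\ A\Sigma A^T. \tag{2}$$

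**Theorem 3.1.** *Let $p\ge2$ and assume (A1) and (A2). For each $(\mu,\Sigma)$, exactly one of the following holds.*

1. *$X$ is elliptical with center $\mu$ and shape $\Sigma$, and (1) and (2) hold for all integers $j\ge0$ and all nonsingular $A$.*
2. *There is an integer $j\ge0$ such that, for Lebesgue almost every $A$, at least one of (1) and (2) fails.*

If $X$ is centrally symmetric about $\mu$, then (1) always holds, so the failure in the second case concerns the principal components.

The theorem involves the whole sequence of weights. We do not claim that a single weight characterizes ellipticity, and the weight with $j=0$ does not. The theorem also gives no lower bound on the size of the bias.

## 4 Proofs

Depth is affine invariant, so in proving Theorems 2.1 and 3.1 we take $\mu=0$ and $\Sigma=I_p$. If $X$ is spherical, then $D(X)$ is a function of $|X|$, and (I) follows. Sections 4.1–4.4 prove the converse.

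### 4.1 Polar bodies of the depth regions

Under (A1), $D$ is continuous, $D\le1/2$, and the regions $\{D\ge\alpha\}$ are convex. The infimum defining $D(x)$ is attained by a halfspace with $x$ on its boundary.

**Lemma 4.1.** *Under (A1), $X$ is almost surely a boundary point of $\{x:D(x)\ge D(X)\}$. In particular, $D(X)<1/2$ almost surely.*

*Proof.* Suppose that $D(x)=\alpha$ and $x$ is interior to $\{D\ge\alpha\}$. Let $\{z:\langle z-x,v\rangle\ge0\}$ have probability $\alpha$, with $|v|=1$. For small $\varepsilon>0$ we have $D(x+\varepsilon v)\ge\alpha$. Hence the slab $\{0\le\langle z-x,v\rangle<\varepsilon\}$ has probability zero.

Thus $x$ is not a Lebesgue density point of the set on which the density of $X$ is positive. Such points have total probability zero. The last assertion follows because the boundary of the convex set $\{D\ge1/2\}$ is null. □

For a compact set $E$, define the *exterior angle*

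$$\gamma(y,E)=\sigma\{u:\langle u,y\rangle>h_E(u)\}.$$

It vanishes exactly when $y\in\operatorname{conv}E$, and it decreases as $E$ grows. It is unchanged when a similarity is applied to both arguments. If $0\in E$, it is at most $1/2$ and is nondecreasing along rays from the origin.

Put $c(x)=\sigma\{u_1>x\}$, so that $\gamma(y,B(z,r))=c(r/|y-z|)$. There are positive constants $c_1,C_1$, depending only on $p$, such that

$$c_1x\le\tfrac12-c(x)\le C_1x,\qquad c(x)\ge c_1(1-x)^{(p-1)/2},\qquad 0\le x\le1. \tag{3}$$

**Lemma 4.2.** *Assume (A1), (A2) and (I). There are convex bodies $L_s$, $s>0$, containing the origin in their interiors, numbers $\alpha(s)>0$, and a probability measure $\nu$ on $(0,\infty)$, with the following properties. Write $h_s=h_{L_s}$ and*

$$T_s(y)=\int_{(0,s)}\gamma(y,L_t)\,\nu(dt).$$

- *(a) For unit $u$, $h_s(u)$ is jointly continuous and strictly increasing in $s$, and $\max_{|u|=1}h_s(u)=s$.*
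- *(b) $T_s(y)\le\alpha(s)$ at every extreme point $y$ of $L_s$.*
- *(c) $T_s(y)\ge\alpha(s)$ whenever $y\notin\operatorname{int}L_s$.*
- *(d) $X=U/h_N(U)$ almost surely, where $N\sim\nu$ is independent of $U$.*

*Proof.* Let $T(y)=\mathbb P(\langle X,y\rangle>1)$. This function is continuous and is positive for $y\ne0$. Along rays it increases to $1/2$, uniformly in the direction by Dini's theorem. For $0<\alpha<1/2$, the closed convex hull $\Lambda_\alpha$ of $\{T<\alpha\}$ is therefore a convex body with the origin in its interior.

A halfspace containing the origin has probability at least $1/2$. Every other closed halfspace has the form $\{x:\langle x,y\rangle\ge1\}$. By continuity of $T$,

$$\{D\ge\alpha\}=\{x:h_{\Lambda_\alpha}(x)\le1\}.$$

By (A2) and Lemma 4.1, almost surely $0<D(X)<1/2$ and $X=U/h_{\Lambda_{D(X)}}(U)$. Independence now gives

$$T(y)=\mathbb E\,\gamma(y,\Lambda_{D(X)}). \tag{4}$$

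If $y\notin\Lambda_\alpha$, the continuous function $\langle u,y\rangle/h_{\Lambda_\alpha}(u)$ takes every value in $[0,1]$ on the sphere. Hence $\gamma(\lambda y,\Lambda_\alpha)>\gamma(y,\Lambda_\alpha)$ for $\lambda>1$. Since $T(y)>0$ for $y\neq0$, equation (4) shows that $T$ increases strictly along rays.

The radial function of $\{T\le\alpha\}$ is consequently jointly continuous and strictly increasing in $\alpha$, and $\Lambda_\alpha=\operatorname{conv}\{T\le\alpha\}$. The number $s=\max_{y\in\Lambda_\alpha}|y|$ increases continuously from $0$ to $\infty$. Let $\alpha(s)$ be the inverse function, put $L_s=\Lambda_{\alpha(s)}$, and define $N$ by $\alpha(N)=D(X)$. This gives (a) and (d).

By (4), $T=T_s$ on $L_s$. Extreme points of $L_s$ belong to $\{T\le\alpha(s)\}$, which gives (b). The open set $\{T<\alpha(s)\}$ lies in $\operatorname{int}L_s$, so $T_s\ge\alpha(s)$ on $\partial L_s$. Monotonicity of $T_s$ along rays gives (c). □

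Part (c) implies that $\nu(0,s)>0$ for every $s$. Applying (b) at a point of norm $s$, and using $L_t\subset B(0,t)$, we also get

$$\alpha(s)\ge\int_{(0,s)}c(t/s)\,\nu(dt). \tag{5}$$

By (d), it suffices to show that every $L_s$ is a ball centered at the origin.

### 4.2 A universal bound on eccentricity

All constants in this subsection depend only on $p$.

**Lemma 4.3.** *There is $M<\infty$ such that $B(0,s/M)\subset L_s$ for all $s>0$.*

*Proof.* Put $Q(s)=\int_{(0,s)}t\,\nu(dt)>0$.

*Step 1: a dichotomy.* We claim that there is $\delta\in(0,1)$ such that, for every $s$,

$$B(0,\delta s)\subset L_s\qquad\text{or}\qquad Q(s)\ge2Q(\delta s). \tag{6}$$

Suppose that $h_s(u)<\delta s$ for some unit $u$. Then the cap $\{y:|y|=2\delta s,\ \langle y,u\rangle\ge\delta s\}$ lies outside $L_s$. For $t<\delta s$, choose $z\in L_t$ with $|z|=t$. For $y$ in the cap, the law of sines gives

$$\gamma(y,L_t)\le\gamma(y,\{0,z\})=\frac12-\frac{\angle(y,y-z)}{2\pi}\le\frac12-\frac{t\sin\angle(y,z)}{6\pi\delta s}.$$

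The average of $\sin\angle(y,z)$ over the cap is bounded below, uniformly in $z$. For $t\ge\delta s$ we use $\gamma\le1/2$. Averaging Lemma 4.2(c) over the cap, and using (3) and (5), we find for some $c_2>0$ that

$$\frac{\nu(0,s)}2-\frac{c_2Q(\delta s)}{\delta s}\ \ge\ \alpha(s)\ \ge\ \frac{\nu(0,s)}2-\frac{C_1Q(s)}s.$$

Taking $\delta$ small proves (6).

*Step 2: comparison.* Call a Hausdorff-continuous family of compact sets $E_\lambda$, $1\le\lambda\le\lambda^*$, a *barrier* if

$$\gamma(y,E_{\lambda'})\le c(\lambda'/\lambda)\qquad\text{for all }y\in E_\lambda,\ \lambda'\le\lambda.$$

Similarities take barriers to barriers. Put $K=3C_1/c_1$. We claim that

$$Q(s)\ge2Q(\delta s)\ \text{ and }\ E_1\subset L_{\delta s}\quad\Longrightarrow\quad E_\lambda\subset L_{\lambda Ks}\ \text{ for all }\lambda. \tag{7}$$

Suppose that the inclusion holds for all $\lambda'<\lambda$, which is vacuous when $\lambda=1$. Let $y\in E_\lambda$ and $b=\lambda Ks$. We bound $\gamma(y,L_t)-c(t/b)$ in three ranges.

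- For $Ks\le t<b$, it is nonpositive by the barrier property.
- For $\delta s\le t<Ks$, we have $\gamma(y,L_t)\le\gamma(y,E_1)\le c(Ks/b)$, so it is again nonpositive. If also $t<s$, it is at most $-2C_1s/b$, by (3).
- For $t<\delta s$, it is at most $C_1t/b$.

Since $s\,\nu[\delta s,s)\ge Q(s)-Q(\delta s)\ge Q(\delta s)$, inequality (5) gives

$$T_b(y)-\alpha(b)\le-C_1Q(\delta s)/b<0.$$

Thus $E_\lambda\subset\operatorname{int}L_b$ by Lemma 4.2(c). By continuity, the inclusion in (7) holds at $\lambda$ and slightly beyond. This proves (7).

*Step 3: two barriers.* The balls $B(z,\lambda r)$ form a barrier. We also need one that thickens a segment. Write points as $(x,w)\in\mathbb R\times\mathbb R^{p-1}$. For $0\le\tau\le1$ and a small $\varepsilon_0\in(0,1)$, put

$$E_{1+\tau}=\big([-2,2]\times\{0\}\big)\cup\{(x,w):|x|\le1,\ |w|\le\varepsilon_0\tau^p(1-x^2)\}.$$

Let $\tau'<\tau$, and write $\varepsilon=\varepsilon_0\tau^p$ and $\varepsilon'=\varepsilon_0\tau'^p=(1-\beta)\varepsilon$. Points of the segment have exterior angle zero. Any other point of $E_{1+\tau}$ is $y=(x,\varepsilon qe)$, with $|e|=1$ and $0<q\le1-x^2$.

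Suppose that $u=(u_1,v)$ satisfies $\langle u,y\rangle>h_{E_{1+\tau'}}(u)$. Comparing $y$ with the points $(x,\varepsilon'qe')$, $|e'|=1$, gives

$$\langle v,e\rangle>(1-\beta)|v|.$$

The set $E_{1+\tau'}$ also contains $\big(x+\xi,\ \varepsilon'(q-2x\xi-\xi^2)_+e\big)$ for $\xi=\pm\sqrt\beta$. Comparing with these points, and using $\langle v,e\rangle>0$, gives

$$|u_1-2x\varepsilon'\langle v,e\rangle|<2\varepsilon\sqrt\beta\,|v|.$$

Both conditions are homogeneous, so we may compute their probability with $u$ standard normal. The first has probability at most $C\beta^{(p-2)/2}$ and is independent of $|v|$. Given $v$, the second has probability at most $C\varepsilon\sqrt\beta|v|$. As $\beta\le p(\tau-\tau')/\tau$, we obtain

$$\gamma(y,E_{1+\tau'})\le C'\varepsilon\beta^{(p-1)/2}\le C''\varepsilon_0(\tau-\tau')^{(p-1)/2}.$$

By (3), the family is a barrier when $\varepsilon_0$ is small. Its last member contains $B(0,\varepsilon_0/2)$.

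*Step 4: conclusion.* Fix $r>0$. The body $L_r$ contains a segment of length $r$ starting at the origin. Apply (6) with $s=r/\delta$. If the second alternative holds, apply (7) to the thickening barrier built on this segment. In either case, with $r_1=2Kr/\delta$,

$$B(z,\varepsilon_0r/8)\subset L_{r_1}\qquad\text{for some }|z|\le r.$$

Now apply (6) with $s=r_1/\delta$. Either $B(0,r_1)\subset L_s$, or (7) with the ball barrier gives $B(z,2r)\subset L_{16Ks/\varepsilon_0}$. In both cases $B(0,r)\subset L_{Mr}$, where $M=32K^2/(\varepsilon_0\delta^2)$. □

On the unit sphere, put $f_t=\log h_t$. By Lemma 4.3, each $f_t$ is $M$-Lipschitz, $|f_t-\log t|\le\log M$, and

$$\Omega:=\sup_{t,v,v'}\{f_t(v)-f_t(v')\}\le\log M.$$

It remains to show that $\Omega=0$. We suppose that $\Omega>0$ and derive a contradiction.

The supremum need not be attained, so we use an elementary form of the smooth variational principle [1]. Let $\chi(x)=x^2/(1+x^2)$. Let $\Phi$ be a bounded upper semicontinuous function of $t$ and finitely many unit vectors, the first of which is $v$. Given $\eta>0$, take a point where $\Phi>\sup\Phi-\eta/2$, and let $b$ be the value of $f_t(v)$ there. Then

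$$\Phi-\eta\,\chi(f_t(v)-b)\ \text{ attains its maximum, at a point where }\Phi\ge\sup\Phi-\eta. \tag{8}$$

Indeed, the set $\{|f_t(v)-b|\le1\}$ is compact, and the penalty is at least $\eta/2$ outside it.

### 4.3 Proof of Theorem 2.1 for $p\ge3$

Call a pair of unit vectors *extremal* if it is a limit of pairs $(v_n,v_n')$ with $f_{t_n}(v_n)-f_{t_n}(v_n')\to\Omega$ for some $t_n$. The extremal pairs form a nonempty compact set. By the Lipschitz bound, it misses the diagonal.

Let $\theta_*\in(0,\pi]$ be the least angle of an extremal pair. Fix $k>0$ such that

$$k\sin^2\theta_*>2(p-1)\cos\theta_*, \tag{9}$$

and put $G(v,v')=\exp(k\langle v,v'\rangle)$.

*Step 1: two contact points.* For small $\varepsilon>0$, apply (8) with $\eta=\varepsilon^2$ to

$$\Phi=f_t(v)-f_t(v')+\varepsilon G(v,v').$$

Let $(s,u,u')$ be the maximizer. Since $\sup\Phi\ge\Omega+\varepsilon e^{k\cos\theta_*}$, we have

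$$f_s(u)-f_s(u')\ge\Omega-O(\varepsilon),\qquad G(u,u')\ge e^{k\cos\theta_*}-\varepsilon.$$

Along a sequence $\varepsilon\to0$, therefore, $(u,u')$ converges to an extremal pair $(\bar u,\bar u')$ with angle $\theta_*$. All limits below are taken along this sequence or a subsequence.

Maximality says that, for all $t,v,v'$,

$$\Theta\big(f_t(v)-f_s(u)\big)-\big(f_t(v')-f_s(u')\big)+\varepsilon\big(G(v,v')-G(u,u')\big)\le0, \tag{10}$$

where

$$\Theta(x)=x-\varepsilon^2\big[\chi(f_s(u)+x-b)-\chi(f_s(u)-b)\big].$$

We have $\Theta(0)=0$. Each of $\Theta(x)-x$, $\Theta'(x)-1$ and $\Theta''(x)$ is $O(\varepsilon^2)$, uniformly in $x$. Using the spherical gradients of $G$ at $(u,u')$, define

$$g=\frac{\varepsilon\nabla_1G}{\Theta'(0)},\qquad g'=\varepsilon\nabla_2G,\qquad y=h_s(u)(u-g),\qquad y'=h_s(u')(u'+g').$$

Let $y_0\in L_s$ satisfy $\langle y_0,u\rangle=h_s(u)$. Put $t=s$ and $v'=u'$ in (10), and use $h_s(v)\ge\langle y_0,v\rangle$. This shows that

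$$v\mapsto\Theta\big(\log\langle y_0,v\rangle-f_s(u)\big)+\varepsilon G(v,u')$$

has a local maximum at $u$. Differentiation gives $y_0=y$. Thus $y$ is the only support point in direction $u$, and so is extreme.

The point $y'$ lies on a supporting hyperplane of $L_s$. By Lemma 4.2, $T_s(y)\le T_s(y')$. Hence we may fix $t<s$, depending on $\varepsilon$, such that

$$\gamma(y,L_t)\le\gamma(y',L_t). \tag{11}$$

*Step 2: coordinates for the exterior angles.* The map $x\mapsto v=(u+x)/|u+x|$ takes $y^\perp$ onto the hemisphere $\{\langle v,y\rangle>0\}$. The set whose measure is $\gamma(y,L_t)$ corresponds to

$$\mathcal A=\{x\in y^\perp:h_t(u+x)<h_s(u)\}.$$

This is a bounded open convex subset of $y^\perp$ containing $0$. For $x\in y^\perp$ we have $|u+x|^2=1+|x|^2+2\langle g,x\rangle$. In these coordinates, $\sigma$ has density

$$\frac{C_p}{|u-g|\,|u+x|^p}=\frac{C_p\big[1+O(\varepsilon^2+\varepsilon\min\{1,|x|\})\big]}{(1+|x|^2)^{p/2}}. \tag{12}$$

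Define $\mathcal A'\subset y'^\perp$ and $v'$ in the same way, with $u'$ and $-g'$ in place of $u$ and $g$. For $x\in\partial\mathcal A$ and $x'\in\partial\mathcal A'$,

$$f_t(v)-f_s(u)=-\log|u+x|,\qquad f_t(v')-f_s(u')=-\log|u'+x'|. \tag{13}$$

So (10) becomes

$$\Theta(-\log|u+x|)+\log|u'+x'|+\varepsilon\big(G(v,v')-G(u,u')\big)\le0. \tag{14}$$

Let $\rho$ and $\rho'$ be the radial functions of $\mathcal A$ and $\mathcal A'$, and put $r=\max\rho'$. We may assume that $r\to\bar r\in[0,\infty]$. Below, $\operatorname{av}$ denotes the average over unit directions in the relevant hyperplane.

*Step 3: the case $\bar r>0$.* By (14), $\log(1+\rho^2)\ge\log(1+r^2)-O(\varepsilon)$. Hence $\rho\ge r(1-o(1))$ uniformly. Put

$$J(a)=\int_a^\infty x^{p-2}(1+x^2)^{-p/2}\,dx.$$

Taking complements in the two hemispheres, (11) and (12) give

$$\operatorname{av}J(\rho')\le(1+o(1))\operatorname{av}J(\rho).$$

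For $a$ bounded away from zero, $-aJ'(a)/J(a)$ lies between two positive constants. Thus $J(\rho)\le(1+o(1))J(r)$, while $J(\rho')\ge J(r)$. It follows that $J(\rho)/J(r)$ and $J(\rho')/J(r)$ tend to one in $L^1$. Therefore $\rho/r$ and $\rho'/r$ tend to one in measure.

We can thus choose $x\in\partial\mathcal A$ and $x'\in\partial\mathcal A'$ with $|x|/r\to1$ and $|x'|/r\to1$, and with any prescribed limiting directions in $\bar u^\perp$ and $\bar u'^\perp$. By (13), $f_t(v)-f_t(v')\to\Omega$. Consequently every pair $(\bar v,\bar v')$ with

$$\angle(\bar v,\bar u)=\angle(\bar v',\bar u')=\tau:=\arctan\bar r\in(0,\pi/2]$$

is extremal.

If $2\tau<\theta_*$, one such pair has angle $\theta_*-2\tau$. If $2\tau\ge\theta_*$, one such pair has $\bar v=\bar v'$. To see this, move along a great circle from a spherical midpoint of $\bar u$ and $\bar u'$ to a vector orthogonal to both, which exists as $p\ge3$. The common distance to $\bar u$ and $\bar u'$ runs from $\theta_*/2$ to $\pi/2$. Either conclusion contradicts the definition of $\theta_*$.

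*Step 4: the case $\bar r=0$.* Fix $x'=r\omega'\in\partial\mathcal A'$, with $|\omega'|=1$. Extend $G$ to be homogeneous of degree zero in each argument, and let $\mathcal H$ be its Hessian quadratic form at $(u,u')$. Put $\ell(a)=\frac12\log(1+a^2)$. Uniformly for $|x|\le2r$,

$$\begin{aligned}
\Theta(-\log|u+x|)&=-\ell(|x|)-\varepsilon\langle\nabla_1G,x\rangle+o(\varepsilon r^2),\\
\log|u'+x'|&=\ell(r)-\varepsilon\langle\nabla_2G,x'\rangle+o(\varepsilon r^2),\\
G(v,v')-G(u,u')&=\langle\nabla_1G,x\rangle+\langle\nabla_2G,x'\rangle+\tfrac12\mathcal H(x,x')+O(r^3).
\end{aligned}$$

The linear terms cancel in (14). For $x\in\partial\mathcal A$ with $|x|\le2r$, this leaves

$$\ell(|x|)-\ell(r)\ge\tfrac\varepsilon2\mathcal H(x,x')-o(\varepsilon r^2).$$

We deduce that, uniformly in the unit vector $\omega\in y^\perp$,

$$\rho(\omega)\ge r\big[1+\tfrac\varepsilon2\mathcal H(\omega,\omega')-o(\varepsilon)\big]. \tag{15}$$

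This is immediate if $\rho(\omega)\ge r(1+\sqrt\varepsilon)$. Otherwise the preceding inequality first gives $\rho(\omega)/r\to1$, and the mean value theorem for $\ell$ then gives (15).

Let $I(a)=J(0)-J(a)$. Then $aI'(a)/I(a)\to p-1$ as $a\to0$. By (12) and (15),

$$\begin{aligned}
\gamma(y,L_t)&\ge C_pI(r)\Big[1+\tfrac{(p-1)\varepsilon}2\operatorname{av}_\omega\mathcal H(\omega,\omega')-o(\varepsilon)\Big],\\
\gamma(y',L_t)&\le C_pI(r)\,[1+o(\varepsilon)].
\end{aligned}$$

At the limiting pair, for unit vectors $\omega\perp\bar u$ and $\omega'\perp\bar u'$,

$$\mathcal H(\omega,\omega')=e^{k\cos\theta_*}\Big[k^2\big(\langle\omega,\bar u'\rangle+\langle\bar u,\omega'\rangle\big)^2+2k\langle\omega,\omega'\rangle-2k\cos\theta_*\Big].$$

Its average over $\omega$ is at least

$$ke^{k\cos\theta_*}\Big[\frac{k\sin^2\theta_*}{p-1}-2\cos\theta_*\Big],$$

which is positive by (9). Hence $\gamma(y,L_t)>\gamma(y',L_t)$ for small $\varepsilon$, contradicting (11). □

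### 4.4 Proof of Theorem 2.1 for $p=2$

Step 3 above fails on the circle. The difficulty is related to the noncircular convex sets that subtend a constant angle on a circle [6]. We use three contact points instead.

Identify an angle $\theta$ with the unit vector $e_\theta$, and let $[x]\in[0,2\pi)$ be the residue of $x$ modulo $2\pi$. Put $d=\Omega/(2M)$, and choose $\lambda>0$ with $6\pi\lambda<\min\{\Omega/2,d^2\}$. Let $\beta=\arctan\lambda$ and $0<\eta<\beta^2/4$, so that also $\eta<\lambda$.

Apply (8) to the upper semicontinuous function

$$\Phi=2f_t(\theta)-f_t(\theta')-f_t(\theta'')-\lambda\big([\theta-\theta']+[\theta''-\theta]\big),$$

and denote the maximizer by $(s,\theta,\theta',\theta'')$. Since $\sup\Phi\ge2\Omega-2\pi\lambda$, both $f_s(\theta)-f_s(\theta')$ and $f_s(\theta)-f_s(\theta'')$ exceed $\Omega/2$. By the Lipschitz bound, both residues lie in $[d,2\pi-d]$.

The sum of the residues is locally constant in $\theta$, and $2x-\eta\chi(x-b)$ is strictly increasing in $x$. Thus $f_s$ has a local maximum at $\theta$. The only support point of $L_s$ in that direction is therefore $y=h_s(\theta)e_\theta$, and it is extreme. The points

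$$y'=h_s(\theta')(e_{\theta'}+\lambda e_{\theta'+\pi/2}),\qquad y''=h_s(\theta'')(e_{\theta''}-\lambda e_{\theta''+\pi/2})$$

lie on supporting lines. Lemma 4.2 gives $2T_s(y)\le T_s(y')+T_s(y'')$. We contradict this by proving that

$$2\gamma(y,L_t)>\gamma(y',L_t)+\gamma(y'',L_t)\qquad\text{for every }t<s. \tag{16}$$

The directions counted by $\gamma(y',L_t)$ form an arc $(\theta'+\tau'_-,\theta'+\tau'_+)$, with $\tau'_-<0<\tau'_+$. Define $\tau''_\pm$ similarly. Fix one of the two signs, and write the corresponding endpoints as $\tau'=m+\xi$ and $\tau''=m-\xi$. Then $m\ne0$ and $|\xi|<\pi/2$. With $\zeta=\xi-\beta$, the endpoint equations are

$$\frac{h_t(\theta'+\tau')}{h_s(\theta')}=\frac{\cos(m+\zeta)}{\cos\beta},\qquad\frac{h_t(\theta''+\tau'')}{h_s(\theta'')}=\frac{\cos(m-\zeta)}{\cos\beta},$$

where $|m\pm\zeta|<\pi/2$. Define

$$\begin{aligned}
\Psi&=2\log\cos m-\log\frac{\cos(m+\zeta)\cos(m-\zeta)}{\cos^2\beta}+2\lambda\xi\\
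&=2\Big(\lambda\xi-\log\frac{\cos(\xi-\beta)}{\cos\beta}\Big)-\log(1-\tan^2m\,\tan^2\zeta).
\end{aligned}$$

The expression in large parentheses vanishes, together with its derivative, at $\xi=0$. Its second derivative is at least one. Hence

$$\Psi\ge\xi^2+m^2(\xi-\beta)^2\ge\frac{\beta^2m^2}{1+m^2}\ge\frac{\beta^2m^2}4. \tag{17}$$

Suppose that $h_t(\theta+m)\ge h_s(\theta)\cos m$. We compare the penalized function at $(t,\theta+m,\theta'+\tau',\theta''+\tau'')$ with its maximum. By monotonicity of $2x-\eta\chi(x-b)$, the terms involving the first value of $f$ change by at least

$$2\log\cos m-\eta\min\{1,|\log\cos m|\}\ \ge\ 2\log\cos m-\eta\min\{1,m^2\}.$$

If $|\xi|<d$, each residue changes by exactly $-\xi$. Maximality then gives $\Psi\le\eta m^2$, contrary to (17). If $|\xi|\ge d$, the sum of the residues increases by at most $4\pi$. Maximality then gives $\Psi\le5\pi\lambda+\eta<d^2$, again contrary to (17).

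Thus $h_t(\theta+m)<\langle y,e_{\theta+m}\rangle$ for both $m=(\tau'_+ +\tau''_+)/2$ and $m=(\tau'_- +\tau''_-)/2$. The open arc counted by $\gamma(y,L_t)$ contains these two directions and all those between them. Its length therefore exceeds the average length of the other two arcs. This proves (16), and completes the proof of Theorem 2.1. □

### 4.5 Proofs of the remaining statements

*Proof of Corollary 2.2.* By Lemma 4.1, $|\kappa(X)|=W>0$ almost surely. So $\kappa(X)$ is spherical exactly when $S(X;\mu)$ is uniform and independent of $W$. Apply Theorem 2.1 with $\Sigma=I_p$. □

*Proof of Proposition 2.3.* Let $U_0$ have the given density. We use the existence of Tyler's shape matrix [5, 18]: if $U_0$ gives no mass to proper linear subspaces, there is a positive definite $\Gamma$ with

$$\mathbb E\frac{U_0U_0^T}{U_0^T\Gamma^{-1}U_0}=\frac\Gamma p.$$

Then $V=S(\Gamma^{-1/2}U_0;0)$ is symmetric and $\mathbb EVV^T=I_p/p$. Take $R$ independent of $U_0$, with $\mathbb P(R>r)=r^{-2}$ for $r\ge1$. For unit $v$ and $r\ge1$,

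$$\mathbb P(\langle RV,v\rangle\ge r)=r^{-2}\,\mathbb E\langle V,v\rangle_+^2=\frac1{2pr^2}.$$

Every halfspace containing a point of norm $r$ contains one of these halfspaces, and one of them contains the point. So the depth of $RV$ in its own distribution is $1/(2pR^2)$. The vector $X=\Gamma^{1/2}RV$ has sign $U_0$ and the same depth, and it satisfies (A1) and (A2).

For the last assertion, take $X=RV$ with $\mathbb P(R>r)=r^{-2k}$ for $r\geq1$. Let $V$ have density $1+\varepsilon Y$ with respect to $\sigma$, where $Y\neq0$ is a spherical harmonic of degree $2k+2$ and $\varepsilon>0$ is small. Then $\mathbb E\langle V,v\rangle_+^{2k}=\frac12\mathbb E\langle V,v\rangle^{2k}$ does not depend on the unit vector $v$, so the same argument applies. All moments of order below $2k$ are finite. If $X$ were elliptical, the equality of its projected tails would make it spherical, but $V$ is not uniform. □

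*Proof of Proposition 2.4.* The map $Z\mapsto X$ is a diffeomorphism onto its image and preserves the sign. Also, $\langle X,v\rangle\ge b$ is equivalent to $\langle Z,v-ba\rangle\ge b$. Thus the map preserves depth, and (I) holds. The origin is the only point of depth $1/2$, but the support of $X$ is not symmetric about it. Hence $X$ is not elliptical. □

*Proof of Proposition 2.5.* Take $\mu=0$ and $\Sigma=I_p$. By (A1), $m$ is bounded above and away from zero on the sphere. Let $L$ be the closed convex hull of the points $v/m(v)$. Then $O=h_L$, and $X=RU/h_L(U)$, where $R=O(X)$ is atomless and independent of $U$. Therefore

$$\mathbb P(|\langle X,y\rangle|>1)=2\,\mathbb E\gamma(Ry,L).$$

Let $h_L$ attain its maximum $b$ on the sphere at $u$, and its minimum $a$ at $u'$. The point $bu$ is extreme in $L$, so by continuity the probability above equals $1/2$ at $y=bu$. Since $1/m(u')\le a$, it is at least $1/2$ at $y=au'$. On the other hand, $B(0,a)\subset L\subset B(0,b)$ gives

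$$\gamma(Rau',L)\le c(1/R)\le\gamma(Rbu,L).$$

Equality must hold almost surely, and $\mathbb P(R>1)>0$. By continuity, $h_L(v)=b$ whenever $\langle u,v\rangle=1/r$ and $r>1$ is in the support of $R$.

That support is uncountable, so we can choose $r$ with $\arccos(1/r)/\pi$ irrational. The closed set $\{h_L=b\}$ is stable under moving through this angle along any great circle. It is therefore the whole sphere, and $X=RU/b$. □

*Proof of Theorem 3.1.* With $\mu=0$, $\Sigma=I_p$ and $B=A^TA$, conditions (1) and (2) are equivalent to

$$\mathbb E\frac{W^jU}{(U^TBU)^{1/2}}=0,\qquad N_j(B)B=BN_j(B),\quad\text{where }\ N_j(B)=\mathbb E\frac{W^{2j}UU^T}{U^TBU}. \tag{18}$$

If $X$ is spherical, these follow from (I) by changing the signs of coordinates in an eigenbasis of $B$, as in [10].

Suppose that the second alternative of the theorem fails. For each $j$, the identities (18) then hold on a set of positive definite matrices of positive measure, because $A\mapsto A^TA$ is a submersion. They are real analytic in $B$, and the positive definite cone is connected. Hence they hold for all $B$.

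The function $B\mapsto\mathbb E[W^{2j}\log(U^TBU)]$ has gradient $N_j(B)$. For skew-symmetric $\Xi$, its derivative in the direction $\Xi B-B\Xi$ is

$$\operatorname{Tr}\{\Xi(BN_j-N_jB)\}=0.$$

It is thus invariant under conjugation of $B$ by rotations.

Take $B=I_p+\varepsilon vv^T$ with $|v|=1$, and expand in $\varepsilon$. We find that $\mathbb E[W^{2j}\langle U,v\rangle^{2k}]$ does not depend on $v$, and averaging over $v$ identifies its value. Expanding the first identity in (18), with $2j$ in place of $j$, shows that the corresponding odd moments vanish. Together these give

$$\mathbb E\big[W^{2j}\langle U,v\rangle^k\big]=\mathbb E[W^{2j}]\int\langle u,v\rangle^k\,\sigma(du),\qquad j,k\ge0.$$

Powers of linear forms span the polynomials, and $(W^2,U)$ takes values in a compact set. By the Stone–Weierstrass theorem, $U$ is uniform and independent of $W^2$, and hence of $D(X)$. Theorem 2.1 now shows that $X$ is spherical. □
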